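# A Short Proof of Almost-Sure Identifiability in Multidimensional Harmonic Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a sum of $F$ complex exponentials in $N$ dimensions, with nonzero amplitudes, sampled on an $I_1\times\cdots\times I_N$ grid. Jiang, Sidiropoulos, and ten Berge proved that, when every $I_n\ge4$, the samples determine the parameters for almost all generators, provided that $F\le\lfloor I_1/2\rfloor\prod_{n\ge2}\lceil I_n/2\rceil$. We give a short, self-contained proof. It takes a polynomial that vanishes at all but one term of a competing model and makes three substitutions in one identity. Neither a tensor uniqueness theorem nor an eigendecomposition is used. All $N$ are treated at once, and $I_n\ge2$ suffices.**

***Index Terms*—Annihilating filter, frequency estimation, harmonic retrieval, identifiability, multidimensional signal processing.**

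## I. INTRODUCTION

Radar, sensor array processing, and channel sounding all lead to data that are sums of exponentials in several variables. Samples are often costly in these settings, so it matters how many exponentials a given grid can distinguish. In one dimension, Prony's argument shows that $2F$ samples determine $F$ distinct exponentials.

For several dimensions, Jiang, Sidiropoulos, and ten Berge [1, Ths. 4 and 5] showed that the number of almost surely identifiable exponentials is proportional to the total sample size. They embed the data in a $(2N+1)$-way array, collapse it recursively to three ways, determine the generic $k$-rank of Khatri–Rao products, and appeal to a result built on Kruskal's theorem [2]. Larger bounds were later found for undamped exponentials [3] and by coupled decompositions [4].

The simplest proof of the theorem of [1] known to us replaces Kruskal's theorem by the eigendecomposition of a Hankel matrix pencil. This route is suggested by [1, Remark 1], and versions of it appear in [3], [5], and [6]. It is the structured form of the Jennrich–Harshman argument; see [7, Sec. IV] and [8, Lemma 1]. One shows that a competing model has invertible factors, compares two diagonalizations, removes the scaling ambiguity, and then recovers generators and amplitudes. Eigenvalue-free proofs for unstructured arrays also exist [9], [10, App. B], but they leave the reduction to three ways and the recovery of the parameters to be done.

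This paper contributes a proof in which those stages are not needed. We start from the competing model and cancel all but one of its terms. This is always possible, because $F-1$ homogeneous linear equations in $F$ unknowns have a nonzero solution. Three substitutions then show that the surviving term is a true one.

The ingredients have precedents. Annihilating polynomials go back to Prony; see [11] and [12] for several variables. Cancelling columns of a competing factor matrix is a device from proofs of Kruskal's theorem [2], [8]. Polynomials that separate one point from the union of two decompositions underlie the Cayley–Bacharach method [13]. The half-size windows and the two nondegeneracy conditions below are those of the pencil proof. What we offer is the direct argument of Section II, and not a better bound.

### A. Organization

Section II proves uniqueness under two explicit conditions, and Section III shows that these hold almost everywhere. The main theorem follows in Section IV. Section V gives extensions, and Section VI concludes. The Appendix proves the extensions and a standard fact on null sets.

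### B. Notation and Preliminaries

The data are

$$x_{i_1,\dots,i_N}=\sum_{f=1}^F c_f\prod_{n=1}^N a_{f,n}^{\,i_n-1},\qquad i_n=1,\dots,I_n, \tag{1}$$

with $0^0=1$. The *amplitudes* $c_f\in\mathbb C$ are nonzero, and $\mathbf a_f=(a_{f,1},\dots,a_{f,N})\in\mathbb C^N$ holds the *generators* of the $f$th term. We assume that every $I_n\ge2$. Both assumptions are necessary, since otherwise some generator does not affect the data.

A *competing model* is any list $(\mathbf b_g,d_g)\in\mathbb C^N\times\mathbb C$, $g=1,\dots,F$, that yields the same samples. The $\mathbf b_g$ may coincide and the $d_g$ may vanish, so shorter sums are included. The model (1) is *identifiable* if every competing model is a reordering of the list $(\mathbf a_f,c_f)$.

Call a polynomial $P(t_1,\dots,t_N)$ *admissible* if its degree in $t_n$ is less than $I_n$ for every $n$. A competing model satisfies

$$\sum_{f=1}^F c_fP(\mathbf a_f)=\sum_{g=1}^F d_gP(\mathbf b_g)\quad\text{for every admissible }P. \tag{2}$$

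For a monomial, (2) is the equality of one sample, and the general case follows by linearity.

Put $K_1=\lfloor I_1/2\rfloor$ and $K_n=\lceil I_n/2\rceil$ for $n\ge2$. The *window* is the set of the $\prod_nK_n$ monomials whose degree in $t_n$ is less than $K_n$ for every $n$. If $m$ and $m'$ are in the window, then

$$mm',\quad t_1mm',\quad m,\quad t_nm\ \ (n=1,\dots,N)\quad\text{are admissible}, \tag{3}$$

because $2K_1\le I_1$, $\;2K_n-1\le I_n$, and $K_n<I_n$.

Given monomials $m_1,\dots,m_F$, we write $\mathbf M$ for the $F\times F$ matrix with $(j,f)$ entry $m_j(\mathbf a_f)$.

## II. A DETERMINISTIC IDENTIFIABILITY RESULT

**Theorem 1:** Let $m_1,\dots,m_F$ be monomials in the window. The model (1), with nonzero amplitudes and all $I_n\ge2$, is identifiable provided that $\mathbf M$ is nonsingular and $a_{1,1},\dots,a_{F,1}$ are distinct.

*Proof:* Take a competing model and fix $g$. Choose a nontrivial linear combination $q$ of $m_1,\dots,m_F$ with $q(\mathbf b_h)=0$ for the $F-1$ indices $h\ne g$. The numbers $u_f:=c_fq(\mathbf a_f)$ are not all zero, since $\mathbf M$ is nonsingular. Whenever $pq$ is admissible, (2) reads

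$$\sum_{f=1}^F u_f\,p(\mathbf a_f)=d_g\,q(\mathbf b_g)\,p(\mathbf b_g). \tag{4}$$

By (3), the following three choices of $p$ are allowed.

1. Take $p=(t_1-b_{g,1})m_j$ for $j=1,\dots,F$. The right side of (4) is zero, so $\mathbf M$ annihilates the vector with entries $u_f(a_{f,1}-b_{g,1})$. Hence all these entries vanish. Since the $a_{f,1}$ are distinct, exactly one $u_f$ is nonzero. Let $f$ now denote its index.
2. Take $p=t_n-b_{g,n}$ for $n=1,\dots,N$. Then $u_f(a_{f,n}-b_{g,n})=0$, so $\mathbf b_g=\mathbf a_f$.
3. Take $p=1$. Then $c_fq(\mathbf a_f)=d_gq(\mathbf a_f)$, so $d_g=c_f$.

Thus $(\mathbf b_g,d_g)$ is one of the true pairs. Moreover, $\mathbf b_g\ne\mathbf b_h$ for $h\ne g$, since $q$ vanishes at $\mathbf b_h$ but not at $\mathbf b_g=\mathbf a_f$. As $g$ was arbitrary, the $F$ competing pairs are the $F$ true pairs. $\square$

## III. ON THE RANK OF THE MONOMIAL MATRIX

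**Lemma 1:** For any distinct monomials $m_1,\dots,m_F$,

$$\Delta:=\det\mathbf M\cdot\prod_{f<h}(a_{f,1}-a_{h,1}) \tag{5}$$

is a nonzero polynomial in the $NF$ generators. Hence $\Delta\ne0$ almost everywhere in $\mathbb C^{NF}$.

*Proof:* In the expansion

$$\det\mathbf M=\sum_\sigma\operatorname{sgn}(\sigma)\prod_{f=1}^F m_{\sigma(f)}(\mathbf a_f),$$

different permutations give different monomials, because the exponents of $\mathbf a_f$ reveal $\sigma(f)$. Nothing cancels, so $\Delta$ is a product of nonzero polynomials. Its zero set is null by Lemma 2 in the Appendix. $\square$

## IV. ALMOST-SURE IDENTIFIABILITY IN $N$ DIMENSIONS

**Theorem 2:** Consider the model (1) with nonzero amplitudes and all $I_n\ge2$. Let the $NF$ generators be drawn from a distribution that is absolutely continuous with respect to Lebesgue measure on $\mathbb C^{NF}$. Then the model is almost surely identifiable, provided that

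$$F\le\left\lfloor\frac{I_1}{2}\right\rfloor\prod_{n=2}^N\left\lceil\frac{I_n}{2}\right\rceil. \tag{6}$$

The exceptional set of generators can be chosen independently of the amplitudes.

*Proof:* By (6), the window contains $F$ distinct monomials. For these, $\Delta\ne0$ almost surely by Lemma 1, and then Theorem 1 applies. $\square$

Any dimension may be labeled as the first. Theorem 2 contains [1, Th. 5] and, for $N=2$, [1, Th. 4]. It also implies the version of (6) with floors in every dimension. The cases with two or three samples along some dimension, which [1, Sec. VI] leaves to individual treatment, are included.

*Remark 1:* The coefficients of $q$ are the taps of a filter that nulls all but one of the competing exponentials. Equation (4) says that the filtered data consist of at most one exponential. Step 1 shows that exactly one true term passes the filter.

*Remark 2:* For comparison, the pencil proof forms the data matrices $\mathbf H_0=\mathbf{MCM}^T$ and $\mathbf H_1=\mathbf{MCDM}^T$, where $\mathbf C=\operatorname{diag}(c_f)$ and $\mathbf D=\operatorname{diag}(a_{f,1})$. It then

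- deduces from the rank of $\mathbf H_0$ that the competing factors $\tilde{\mathbf M}$ and $\tilde{\mathbf C}$ are invertible;
- obtains $\mathbf H_1\mathbf H_0^{-1}=\mathbf{MDM}^{-1}=\tilde{\mathbf M}\tilde{\mathbf D}\tilde{\mathbf M}^{-1}$;
- uses uniqueness of eigenvectors for simple eigenvalues to match $\tilde{\mathbf M}$ with $\mathbf M$ up to permutation and scaling;
- removes the scaling and extracts the generators, which requires suitable monomials among the $m_j$ or further shifts of the data;
- solves a linear system for the amplitudes.

The two proofs are related: Step 1 makes the coefficient vector of $q$ a null vector of $\mathbf H_1-b_{g,1}\mathbf H_0$. The saving comes from constructing that vector from the competing model by counting equations. No property of that model has to be established first, and no diagonalizations have to be compared. The pencil proof keeps the advantage of providing an algorithm.

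## V. COMMENTS AND EXTENSIONS

Nothing in this section is needed for Theorem 2. Amplitudes remain nonzero and all $I_n\ge2$.

### A. Constant-Envelope Exponentials

Lemma 2 also applies to arc length on the unit circle $\mathbb U$. The same proof therefore gives the following, which contains [1, Cor. 2].

**Corollary 1:** Theorem 2 remains true if the distribution of the generators is absolutely continuous with respect to the product of arc-length measures on $\mathbb U^{NF}$.

### B. Unequal Windows

The polynomial $q$ and the monomials of Step 1 may come from different windows. This recovers the finer conditions of [1, Props. 1 and 5]; bounds of this form also appear in [5] and [6].

**Proposition 1:** Let $R_n<I_n$ and $S_n$ be positive integers with $R_1+S_1\le I_1$ and $R_n+S_n\le I_n+1$ for $n\ge2$. Theorem 2 remains true with (6) replaced by

$$F\le\min\Big(\prod_{n=1}^N R_n,\ \prod_{n=1}^N S_n\Big).$$

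### C. Common Frequency Mode

Theorem 1 requires distinct generators along only one dimension. The next result extends [1, Prop. 2], which treats one pair of terms with a common frequency.

**Proposition 2:** Let $N=2$. Partition the terms into prescribed batches of size at most $\lfloor I_1/2\rfloor$, and let the terms in each batch share their second generator. If the free generators have an absolutely continuous joint distribution, then the model is almost surely identifiable, provided that $F\le\lfloor I_1/2\rfloor\lceil I_2/2\rceil$.

## VI. CONCLUSIONS

The identifiability theorem of [1] follows from one underdetermined linear system, three substitutions, and the expansion of a determinant. The argument is the same in every dimension and needs only two samples per dimension. For nonzero amplitudes and under (6), it confines all failures of identifiability to the zero set of the explicit polynomial (5).

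## APPENDIX

The following fact is standard.

**Lemma 2:** Let $\mu$ be Lebesgue measure on $\mathbb C$ or arc length on $\mathbb U$. The zero set of a nonzero polynomial in $r$ complex variables is null for the product measure $\mu^r$.

*Proof:* For $r=1$ the zero set is finite. For $r>1$, view the polynomial as one in the last variable. By induction, its leading coefficient is nonzero for almost all values of the other variables. For those values there are finitely many roots, and Fubini's theorem gives the claim. $\square$

*Proof of Proposition 1:* Choose $F$ distinct monomials $m_j$ of degree less than $R_n$ in each $t_n$, and $F$ distinct monomials $m'_j$ of degree less than $S_n$ in each $t_n$. By Lemma 1, almost surely the corresponding matrices $\mathbf M$ and $\mathbf M'$ are nonsingular and the $a_{f,1}$ are distinct. Repeat the proof of Theorem 1, using $m'_j$ and $\mathbf M'$ in Step 1. The assumptions on $R_n$ and $S_n$ make every product $pq$ admissible. $\square$

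To recover [1, Props. 1 and 5], take integers $I_{n,j}\ge2$, $j=1,2$, as in [1, (28) and (29)], and put $\delta_j=\max(0,F-\prod_nI_{n,j})$. Condition (28) there says that $I_{1,1}+I_{1,2}+\delta_1+\delta_2\le I_1$. Proposition 1 then applies with $R_1=I_{1,1}+\delta_1$, $S_1=I_{1,2}+\delta_2$, and $(R_n,S_n)=(I_{n,1},I_{n,2})$ for $n\ge2$.

*Proof of Proposition 2:* Number the terms batch by batch. Consider the particular choice in which $a_{f,1}\in\{0,\dots,K_1-1\}$ is the remainder of $f$ modulo $K_1$, and different batches have different second generators. At most $K_2$ terms share any remainder, and they lie in different batches. Hence

$$\prod_{\substack{0\le r<K_1\\ r\ne a_{f,1}}}(t_1-r)\prod_{\substack{h\ne f\\ a_{h,1}=a_{f,1}}}(t_2-a_{h,2})$$

is a combination of window monomials that vanishes at every $\mathbf a_h$ with $h\ne f$, but not at $\mathbf a_f$. The matrix of all window monomials evaluated at these points thus has rank $F$, so some $F$ of the monomials give $\det\mathbf M\ne0$.

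For those monomials, every factor of (5) is a nonzero polynomial in the free generators. Lemma 2 and Theorem 1 finish the proof. $\square$
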